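# A SHORT PROOF OF THE CONSISTENCY, MINIMAX RATE, AND ASYMPTOTIC DISTRIBUTION OF THE EMPIRICAL MAXIMUM MEAN DISCREPANCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the main theorem of Badiei Khuzani, Ren, Vasudevan, and Xing on the empirical maximum mean discrepancy (MMD) used in multiple kernel learning. The upper bound follows from one induction, without symmetrization or the bounded differences inequality. The minimax lower bound follows from one application of the Cauchy–Schwarz inequality to a biased coin. The limit law follows by expanding a square. We remove the logarithm of the sample size from their upper bound and the dimension from their lower bound. The theorem cannot be proved exactly as printed: its limit law needs centering and a different variance, and its upper bound fails at extreme confidence levels for some kernels with negative values. We give counterexamples and prove the corrected statement with the original constants in both bounds.

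## 1. Introduction

A kernel classifier is only as good as the kernel it is given. Badiei Khuzani, Ren, Vasudevan, and Xing [1] choose the kernel from the data. They mix several base kernels and weight each by the MMD that it measures between the two classes. Their main theorem [1, Theorem 5.1] justifies this rule with three assertions: the empirical MMD converges uniformly to its population value, the rate $n^{-1/2}$ cannot be improved for the Gaussian kernel, and the fluctuations are asymptotically normal.

The argument in [1] passes through variational formulas for $f$-divergences, McDiarmid's inequality, symmetrization, distributionally robust optimization, VC dimension, and Fano's method. In this paper, we reduce each assertion directly to a fact about real random variables. Apart from Jensen's, Markov's, and the Cauchy–Schwarz inequalities, the proof quotes only the scalar central limit theorem and Slutsky's lemma. No lemma of [1] is used.

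### 1.1. Prior Works on the Estimation of the MMD

Gretton, *et al.* [2] bounded the error of the empirical MMD by McDiarmid's inequality and symmetrization. The shortest earlier route we know keeps McDiarmid's inequality and bounds the mean by a second moment; see Tolstikhin, *et al.* [3, Proposition A.1]. That route also yields our inequality (3.1), so only its proof is at issue here. We replace the two steps by a single explicit supermartingale. Iterating an exponential moment is the method of Hoeffding [4] and Azuma [5]. Applying it to a smoothed norm is in the spirit of Pinelis [6] and of Juditsky and Nemirovski [7].

Tolstikhin, Sriperumbudur, and Schölkopf [8] proved the first minimax lower bounds for the MMD. They applied Le Cam's method to Gaussian distributions, which gives a constant depending on the dimension, and removed this dependence by the method of two fuzzy hypotheses. The closest work to ours is that of Cribeiro-Ramallo, Kalinke, and Szabó [9]. They treat characteristic, possibly unbounded, kernels on topological spaces by combining perturbed measures, Kullback–Leibler estimates, and Le Cam's theorem. Their bound is stated asymptotically, with an unspecified constant.

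Our hard instance is the simplest such perturbation, a coin. Measures with two atoms were already used for the mean embedding in [3, Theorem 1], and Kim and Schrab [10] use a related two-point argument for testing. Our Cauchy–Schwarz step is the $\chi^2$ form of Le Cam's argument [11, Chapter 2].

For the limit law, [1] refers to [2]. The normal limit of the quadratic-time statistic is usually derived from the theory of $U$-statistics. The expansion we use instead is the standard delta method for a squared norm.

Section 2 fixes the notation. Section 3 states the results and compares them with the printed statement in [1]. Section 4 summarizes the simplification. The main proof is in Appendix A, and the auxiliary statements are proved in Appendix B.

## 2. Preliminaries

**Notation and Definitions.** Let $k$ be a bounded, Borel measurable, positive definite kernel on $\mathcal X\subseteq\mathbb R^d$. Let $\mathcal H$ be its reproducing kernel Hilbert space, and put $\varphi(x)=k(\cdot,x)$. The mean embedding of a probability measure $P$ is the vector $\mu_P\in\mathcal H$ satisfying $\langle\mu_P,f\rangle=\int f\,dP$ for all $f\in\mathcal H$. Every random squared norm below expands into values and integrals of $k$, and so is measurable.

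We observe independent samples $X_1,\dots,X_{n_+}\sim_{\text{i.i.d.}}P$ and $Y_1,\dots,Y_{n_-}\sim_{\text{i.i.d.}}Q$, with empirical measures $\hat P$ and $\hat Q$. Their joint law is $\mathbb P_{P,Q}$. Throughout,
$$n=\min\{n_+,n_-\}\ge 2 .$$
An *estimator* is a measurable real function of the two samples. For $0\le\alpha\le1$, let $\mathcal P_\alpha=\{(P,Q):D_{\rm TV}(P\|Q)\le\alpha\}$.

**Definition 2.1.** (Maximum Mean Discrepancy [2]) The MMD and its empirical, or biased, estimator are
$$D=\|\mu_P-\mu_Q\|,\qquad \hat D=\|\mu_{\hat P}-\mu_{\hat Q}\|.$$

Thus $\hat D$ is [1, Eq. (4.3)] evaluated at the empirical measures, which is the estimator in [1, Theorem 5.1].

**Definition 2.2.** (Feature Diameter) We put $\Delta=\sup_{x,y\in\mathcal X}\|\varphi(x)-\varphi(y)\|$.

Both $D$ and $\hat D$ lie in $[0,\Delta]$, since each is the norm of an average of vectors $\varphi(x)-\varphi(y)$.

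## 3. Theoretical Results: Consistency, Minimax Rate, and Asymptotic Distribution

### 3.1. Technical Assumptions

We make the same single assumption as [1, Theorem 5.1]:

**(K)** $\ \sup_{x,y}|k(x,y)|\le M$.

Since $\|\varphi(x)-\varphi(y)\|^2=k(x,x)+k(y,y)-2k(x,y)$, it implies $\Delta^2\le4M$. If $k\ge0$, then $\Delta^2\le2M$. This includes the Gaussian, ANOVA, and Laplacian kernels considered in [1], and all their mixtures.

### 3.2. Main Theorem

The upper and lower thresholds of [1, Eqs. (5.1) and (5.3)] are, for $0<\rho<1$,
$$B_n(\rho)=\sqrt{\frac{6M\log(en/3)}{n}}+2\sqrt{\frac{M}{2n}\log\frac2\rho},\qquad \theta_n=\frac{1}{8\sqrt{3(d+1)Mn}} .$$

**Theorem 3.1.** (Consistency, Lower Bound, and Limit Law) *Suppose* (K) *holds.*

**(i)** *For every pair $(P,Q)$ and every $t\ge0$,*
$$\mathbb P_{P,Q}\Big(|\hat D-D|>\frac{\Delta(1+t)}{\sqrt n}\Big)\le e^{-t^2}. \tag{3.1}$$
*Hence $\hat D\to D$ in probability, uniformly in $(P,Q)$. Moreover,*
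$$\sup_{(P,Q)\in\mathcal P_\alpha}\mathbb P_{P,Q}\big(|\hat D-D|>B_n(\rho)\big)\le\rho . \tag{3.2}$$
*This holds for all $n$ and $\rho$ when $\Delta^2\le 2M$, in particular when $k\ge0$. It holds for every kernel when $n\ge3\rho^{-1/5}$.*

**(ii)** *Let $x,y\in\mathcal X$ satisfy $\delta=\|\varphi(x)-\varphi(y)\|>0$. Every estimator $T$ satisfies*
$$\sup_{(P,Q)\in\mathcal P_\alpha}\mathbb P_{P,Q}\Big(|T-D|\ge\frac\delta4\min\Big\{\frac1{\sqrt n},\,2\alpha\Big\}\Big)\ge\frac15 . \tag{3.3}$$
*For the Gaussian kernel $k(x,y)=\exp(-\|x-y\|^2/2\sigma^2)$ on $\mathbb R^d$,*
$$\sup_{(P,Q)\in\mathcal P_\alpha}\mathbb P_{P,Q}\big(|T-D|\ge\theta_n\big)\ge\frac15 . \tag{3.4}$$
*This holds for every $\alpha$ when $T=\hat D$. It holds for every estimator when $\alpha\ge\frac32\theta_n$.*

**(iii)** *Fix $(P,Q)$ and let $n_+=n_-=n\to\infty$. Put $g=\mu_P-\mu_Q$ and $\tau^2=\operatorname{Var}g(X_1)+\operatorname{Var}g(Y_1)$. Then*
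$$\sqrt n\,(\hat D^2-D^2)\xrightarrow{d}N(0,4\tau^2), \tag{3.5}$$
*where $N(0,0)$ is the point mass at zero. If $D>0$, then also $\sqrt n\,(\hat D-D)\xrightarrow{d}N(0,\tau^2/D^2)$.*

*Proof.* See Section A.1. $\square$

Part (i) also gives [1, Corollary 5.1.1]. For finitely many base kernels, the mixing weights $\hat D_\ell/\sum_j\hat D_j$ converge in probability to $D_\ell/\sum_jD_j$ whenever the latter denominator is positive.

The algorithm of [1] computes the MMD through $U$-statistics. For vectors $W_1,\dots,W_m$, write
$$u(W)=\frac1{m(m-1)}\sum_{i\ne j}\langle W_i,W_j\rangle .$$
The expressions under the square roots in [1, Eqs. (4.5) and (4.6)] are
$$U_1=u(\varphi(X))+u(\varphi(Y))-2\langle\mu_{\hat P},\mu_{\hat Q}\rangle,\qquad U_2=u(Z),$$
where $Z_i=\varphi(X_i)-\varphi(Y_i)$ and $U_2$ requires $n_+=n_-$. Both can be negative, so we take positive parts.

**Corollary 3.1.1.** ($U$-Statistic Estimators) *Let $\tilde D=\sqrt{\max\{U,0\}}$ with $U\in\{U_1,U_2\}$. Then $\tilde D$ satisfies* (3.1) *with $2+t$ in place of $1+t$, and satisfies* (3.2) *when $\Delta^2\le2M$. Part* (iii) *holds for $\tilde D$ unchanged, as do the bounds in part* (ii) *that are stated for every estimator.*

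*Proof.* See Section B.1. $\square$

### 3.3. Comparison with the Original Statement

The law of the sample depends on $(P,Q)$, so we read the suprema in [1, Theorem 5.1] in the usual way, outside the probability. With this convention, (3.2), the uniform convergence, and (3.4) for $\hat D$ are [1, Eqs. (5.1)–(5.3)]. Part (iii) replaces [1, Eq. (5.4)]. The following proposition explains why the qualifications in Theorem 3.1 cannot be dropped.

**Proposition 3.1.** (Counterexamples)

(a) *Under* (K) *alone,* (3.2) *is false for some $n$ and $\rho$.*

(b) *If $n$ were read as $n_++n_-$, then* (3.2) *would be false even for the Gaussian kernel.*

(c) *If $\alpha<\theta_n/\sqrt2$, then* (3.4) *is false for the estimator $T=0$.*

(d) *The uncentered statistic $\sqrt n\,\hat D$ in* [1, Eq. (5.4)] *has no limit law when $D>0$. After centering, the variance printed there is still incorrect in general.*

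*Proof.* See Section B.2. $\square$

**Remark 3.2.** The discussion after [1, Theorem 5.1] mentions an average of $\lfloor n/2\rfloor$ terms. This suggests that the intended result may be [2, Corollary 16], which concerns the linear-time statistic
$$\Lambda_n=\frac1{\lfloor n/2\rfloor}\sum_{i=1}^{\lfloor n/2\rfloor}\langle Z_{2i-1},Z_{2i}\rangle .$$
Its summands are bounded and i.i.d. with mean $D^2$. The scalar central limit theorem therefore gives that version too: $\sqrt n(\Lambda_n-D^2)\xrightarrow{d}N(0,2\operatorname{Var}\langle Z_1,Z_2\rangle)$.

## 4. Discussion and Concluding Remarks

The table compares our proof with the simplest earlier proofs known to us.

| Assertion | Earlier ingredients | Ingredients here |
|---|---|---|
| Upper bound | McDiarmid's inequality (Doob martingale and Hoeffding's lemma), and a separate bound on the mean [3] | Hoeffding's lemma along one explicit sequence |
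| Lower bound | Gaussian MMD formulas [8] or perturbation lemmas [9], Kullback–Leibler estimates, and Le Cam's theorem | A coin and Cauchy–Schwarz |
| Limit law | Limit theory of $U$-statistics, or the delta method | The delta method, reduced to the scalar central limit theorem |

The largest saving is in the lower bound. A few lines give an explicit, dimension-free constant for every sample size and every nonconstant kernel, characteristic or not. For the upper bound, our complete argument is about as long as the earlier one is with McDiarmid's inequality taken for granted. For the limit law, our contribution is the corrected statement, and the method is standard. The generalization bounds in [1, Section 5.3] are separate from the main theorem and are not treated here.

## Appendix A.

### A.1. Proof of Theorem 3.1

#### A.1.1. The Upper Bound

We first recall Hoeffding's lemma [4] with its proof. If a real random variable $W$ takes values in an interval of length $c$, then
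$$\mathbb E e^{\lambda W}\le e^{\lambda\mathbb EW+\lambda^2c^2/8}. \tag{A.1}$$
Indeed, $\psi(\lambda)=\log\mathbb Ee^{\lambda W}$ has $\psi(0)=0$ and $\psi'(0)=\mathbb EW$. Also $\psi''(\lambda)$ is the variance of an exponentially tilted law on the same interval, so it is at most $c^2/4$.

We may assume $\Delta>0$. Let $N=n_++n_-$, and list the independent centered vectors
$$\frac{\varphi(X_i)-\mu_P}{n_+}\quad(i\le n_+),\qquad \frac{\mu_Q-\varphi(Y_i)}{n_-}\quad(i\le n_-)$$
as $\xi_1,\dots,\xi_N$. Put $S_j=\xi_1+\dots+\xi_j$. The triangle inequality gives $|\hat D-D|\le\|S_N\|$.

Each $\xi_j$ takes values in a set of diameter $c_j$, equal to $\Delta/n_+$ or $\Delta/n_-$. If $\xi_j'$ is an independent copy, then $\mathbb E\|\xi_j\|^2=\frac12\mathbb E\|\xi_j-\xi_j'\|^2\le c_j^2/2$. We pad the norm of $S_j$ with this bound on the variance still to come:
$$R_j=\Big(\|S_j\|^2+\tfrac12\sum_{i>j}c_i^2\Big)^{1/2},\qquad R_0\le\frac{\Delta}{\sqrt n},\qquad R_N=\|S_N\| .$$
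Let $\mathbb E_j$ denote the expectation over the $j$-th observation with the earlier ones fixed. Since $\xi_j$ is centered,
$$\mathbb E_jR_j^2=R_{j-1}^2+\mathbb E\|\xi_j\|^2-c_j^2/2\le R_{j-1}^2 , \tag{A.2}$$
and hence $\mathbb E_jR_j\le R_{j-1}$. For $a\ge0$, the map $s\mapsto(\|s\|^2+a)^{1/2}$ is 1-Lipschitz. So, with the earlier observations fixed, $R_j$ lies in an interval of length $c_j$, and (A.1) gives
$$\mathbb E_je^{\lambda R_j}\le e^{\lambda R_{j-1}+\lambda^2c_j^2/8}\qquad(\lambda\ge0).$$
Iterating and using $\sum_jc_j^2=2R_0^2$, we get $\mathbb Ee^{\lambda\|S_N\|}\le e^{\lambda R_0+\lambda^2R_0^2/4}$. Markov's inequality with $\lambda=2t/R_0$ yields
$$\mathbb P\big(\|S_N\|>R_0(1+t)\big)\le e^{-t^2},$$
which proves (3.1).

For (3.2), take $t=\sqrt{\log(1/\rho)}$ and $\ell=\log(en/3)$. Since $B_n(\rho)\ge\sqrt{M/n}\,(\sqrt{6\ell}+\sqrt2\,t)$, it suffices to show that
$$\Delta(1+t)\le\sqrt M\,(\sqrt{6\ell}+\sqrt2\,t).$$
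If $\Delta^2\le2M$, this holds because $6\ell>2$ for $n\ge2$. If $n\ge3\rho^{-1/5}$, then $\ell\ge1+t^2/5$, and Cauchy–Schwarz gives $\sqrt{6\ell}\ge2+\sqrt{2/5}\,t$. The claim then follows from $\sqrt{2/5}+\sqrt2>2$ and $\Delta\le2\sqrt M$.

#### A.1.2. The Lower Bound

By symmetry, assume $n=n_+$. Put $h=\min\{n^{-1/2},2\alpha\}$ and $r=h\delta/4$. Let $P_h$ give mass $(1+h)/2$ to $x$ and $(1-h)/2$ to $y$, and let $P_0$ be uniform on $\{x,y\}$. The pairs $(P_0,P_0)$ and $(P_h,P_0)$ lie in $\mathcal P_\alpha$. Their MMDs are $0$ and $2r$, because $\mu_{P_h}-\mu_{P_0}=\frac h2(\varphi(x)-\varphi(y))$.

Write $\mathbb P_0$ and $\mathbb P_h$ for the two laws of the data. Their likelihood ratio is $L=\prod_{i\le n}(1+h\varepsilon_i)$, where $\varepsilon_i=1$ if $X_i=x$ and $\varepsilon_i=-1$ otherwise. For the event $A=\{T\ge r\}$, Cauchy–Schwarz gives
$$\mathbb P_h(A)^2=\big(\mathbb E_{\mathbb P_0}[L\mathbf 1_A]\big)^2\le(1+h^2)^n\,\mathbb P_0(A)\le e\,\mathbb P_0(A).$$
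Therefore either $\mathbb P_0(A)\ge1/5$, or $\mathbb P_h(A^c)>1-\sqrt{e/5}>1/5$. The error of $T$ is at least $r$ on $A$ under the first pair, and on $A^c$ under the second. This proves (3.3).

For the Gaussian kernel, $M\ge1$, so $\theta_n<1/(3\sqrt n)$. Choose $x,y$ with $k(x,y)=1/9$. Then $\delta=4/3$, and $r=h/3\ge\theta_n$ whenever $\alpha\ge\frac32\theta_n$. This gives (3.4) for every estimator.

For $T=\hat D$ and arbitrary $\alpha$, take $P=Q=N(0,s^2I_d)$, realizing the samples as $s$ times fixed standard Gaussian vectors. As $s\to\infty$, the kernel between any two different observations tends to zero almost surely. Hence $\hat D^2\to1/n_++1/n_->\theta_n^2$, while $D=0$. The probability in (3.4) thus tends to one.

#### A.1.3. The Asymptotic Distribution

Since $\hat D=\|g+S_N\|$ and $\langle g,\varphi(x)\rangle=g(x)$, expanding the square gives
$$\sqrt n\,(\hat D^2-D^2)=\frac2{\sqrt n}\sum_{i=1}^n\big(g(X_i)-g(Y_i)-D^2\big)+\sqrt n\,\|S_N\|^2 .$$
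The summands are bounded, centered, and i.i.d. with variance $\tau^2$. By (A.2), $\mathbb E\|S_N\|^2\le R_0^2\le\Delta^2/n$, so the last term tends to zero in probability. The central limit theorem and Slutsky's lemma give (3.5). If $D>0$, divide by $\hat D+D$, which tends to $2D$ in probability. $\square$

## Appendix B.

### B.1. Proof of Corollary 3.1.1

We claim that
$$0\le\hat D^2-\tilde D^2\le\Delta^2/n. \tag{B.1}$$
For vectors $W_1,\dots,W_m$ with average $\bar W$, expanding both sides shows that
$$\|\bar W\|^2-u(W)=\frac1{m^2(m-1)}\sum_{i<j}\|W_i-W_j\|^2 .$$
Applied to each sample, this gives $0\le\hat D^2-U_1\le\Delta^2/(2n_+)+\Delta^2/(2n_-)$. Applied to $Z$, it gives $U_2\le\hat D^2$. In addition,
$$\hat D^2=\Big(1-\frac1n\Big)U_2+\frac1{n^2}\sum_{i=1}^n\|Z_i\|^2\le\max\{U_2,0\}+\frac{\Delta^2}{n}.$$
So (B.1) holds in both cases.

It follows that $|\tilde D-\hat D|\le\Delta/\sqrt n$, which gives (3.1) with $2+t$. Also $\sqrt n(\hat D^2-\tilde D^2)\to0$, which gives (3.5) for $\tilde D$. Dividing by $\tilde D+D$ gives the rest of part (iii). The bounds stated for every estimator apply with $T=\tilde D$.

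Finally, suppose $\Delta^2\le2M$. For $n\ge5$ we have $6\log(en/3)>8$, and hence $\Delta\big(2+\sqrt{\log(1/\rho)}\big)/\sqrt n\le B_n(\rho)$. For $n\in\{2,3,4\}$, the two terms of $B_n(\rho)$ are at least $1.3\sqrt M$ and $0.5\sqrt M$. Then $B_n(\rho)\ge\Delta\ge|\tilde D-D|$ for every sample. $\square$

### B.2. Proof of Proposition 3.1

For (a) and (b), take $n_+=n_-=m$ and $\rho=4^{-m}$, and let $P=Q$ be uniform on two points $x,y$. With probability $2\cdot4^{-m}>\rho$, one sample lies entirely at $x$ and the other entirely at $y$. On this event, $|\hat D-D|=\delta$.

(a) Let $k(x,y)=\cos(x-y)$ on $\mathbb R$, and use the points $0$ and $\pi$. Then $M=1$ and $\delta=2$, whereas $B_m(4^{-m})\to\sqrt{2\log4}<2$.

(b) Use the Gaussian kernel with $M=1$ and $\delta=4/3$. Then $B_{2m}(4^{-m})\to\sqrt{\log4}<4/3$.

(c) By the Jordan decomposition, $P-Q=D_{\rm TV}(P\|Q)\,(P'-Q')$ for some probability measures $P',Q'$. Thus $D\le\alpha\Delta=\sqrt2\,\alpha<\theta_n$ on all of $\mathcal P_\alpha$.

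(d) If $D>0$, then $\sqrt n\,\hat D\to\infty$ in probability by (3.1). The variance printed in [1, Eq. (5.4)] vanishes whenever $k(X_1,Y_1)=0$ almost surely. Take $k(x,y)=xy$ on $[0,1]$, with $P$ uniform and $Q$ the point mass at $0$. Then $k(X_1,Y_1)=0$, but $g(x)=x/2$ and $\tau^2=1/48>0$. $\square$
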